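# Impredicative hierarchy of type universes with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universe levels of impredicative type theory are built from variables with $0$, successor, $\max$ and $\operatorname{imax}$. Géran decides their equivalence by decomposing them into sublevels. We ask how to reason about these levels under a finite set of constraints. If the constraints are read over the natural numbers, no finite set of Horn rules on levels is sound and complete for entailment, but such a set exists once sublevels are admitted as terms. If the constraints are read as generators of a congruence, we give a canonical representation modulo the constraints, and we show that comparing two levels and detecting a loop are both PSPACE-complete. The pure type system over this congruence is consistent exactly when there is no loop. Unlike in the predicative case, this can happen when the constraints have no solution in the natural numbers.

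## 1 Introduction

Proof assistants have extended universe polymorphism in two directions. In Lean, a level variable may denote the impredicative universe, so the level of a product is computed by an operator $\operatorname{imax}$ [5]. In Coq, now Rocq, a polymorphic definition may assume constraints between its levels [12]. A common language for the two systems needs both features. Each is well understood alone, and this paper studies their combination. We first recall the levels, and then the two usual readings of a constraint.

#### Levels and sublevels

**Definition 1 (Levels).** The set $\mathcal L$ of levels is given by
$$t ::= x \mid 0 \mid s(t) \mid \max(t,t) \mid \operatorname{imax}(t,t),$$
where $x$ ranges over a countable set of variables. Levels are evaluated under valuations in $\mathbb N$, with $\operatorname{imax}(i,0)=0$ and $\operatorname{imax}(i,j)=\max(i,j)$ for $j>0$. We write $u\le_{\mathcal L}v$ or $u=_{\mathcal L}v$ if the relation holds under every valuation. A level without $\operatorname{imax}$ is *predicative*.

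We abbreviate $\max(u,v)$ to $u\vee v$, $s^k(t)$ to $t+k$, and $s^k(0)$ to $k$. The *height* of a level is the largest number of symbols $s$ on one of its branches. For a word $\pi=x_1\cdots x_m$ of variables, we put
$$g_\pi(t)=\operatorname{imax}(\cdots\operatorname{imax}(t,x_m)\cdots,x_1).$$
Its value is $\max(x_1,\dots,x_m,t)$ if all the $x_i$ are positive. Otherwise it is $\max(0,x_1,\dots,x_{i-1})$, where $x_i$ is the first one to vanish.

Géran [6, 7] proves that every level is, in a unique way, a maximum of incomparable normalized *sublevels*. We describe sublevels with one binary symbol.

**Definition 2 (Guard).** The value of $[t]u$ is $0$ if $t$ has value $0$, and is the value of $u$ otherwise. *Guarded levels* are obtained by adding this symbol to the grammar. For a finite set $E=\{x_1,\dots,x_m\}$ of variables, $[E]u$ stands for $[x_1]\cdots[x_m]u$.

Géran's sublevels are $\mathcal A(E,x,k)=[E](x+k)$ and $\mathcal B(E,k)=[E]k$. Some of them, such as $[x]1$, are not equivalent to any level, which [6] counts as a drawback of the representation.

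#### Level constraints

A *constraint* is a formal inequality $l\le r$. Throughout, $C$ is a finite set of constraints. The first reading of $C$ follows Voevodsky [15].

**Definition 3 (Entailment).** A *solution* of $C$ is a valuation in $\mathbb N$ that satisfies its constraints. We write $C\models u\le v$ if every solution of $C$ satisfies $u\le v$.

The second follows Bezem, Coquand, Dybjer and Escardó [2].

**Definition 4 (Generated order).** The relation $\le_C$ is the least preorder on $\mathcal L$ that contains $\le_{\mathcal L}$ and $C$ and makes $s$, $\max$ and $\operatorname{imax}$ monotone in each argument. Its symmetric part is written $\equiv_C$. A *loop* of $C$ is a level $t$ with $s(t)\le_C t$.

The variables of $C$ are never instantiated. Since all the operations distribute over $\max$, the relation $\equiv_C$ is the congruence generated by $=_{\mathcal L}$ and the equations $l\vee r=r$. It is thus the smallest conversion that respects level equivalence and the constraints.

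**Definition 5.** $\mathrm{CC}^\infty_C$ is the pure type system with one sort $\mathrm{Type}_t$ for each class of $\equiv_C$, the axioms $(\mathrm{Type}_t,\mathrm{Type}_{s(t)})$, and the rules $(\mathrm{Type}_t,\mathrm{Type}_u,\mathrm{Type}_{\operatorname{imax}(t,u)})$. It is *consistent* if no closed term has type $\bot=\Pi P:\mathrm{Type}_0.\,P$.

We ask which rules capture entailment, and for which constraints $\mathrm{CC}^\infty_C$ is consistent.

#### Related work

For levels built from variables, $s$ and $\max$, Bezem and Coquand [1] decide the generated order and the existence of a loop in polynomial time. In that setting, a set without loops has a solution in $\mathbb N$. Sozeau and Bezem [11] implement a refinement of this algorithm in Rocq for $0$, $s$ and $\max$. The two readings already differ there: as noted in [2], $x\vee y=s(x)$ entails $y=s(x)$ but does not generate it.

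With $\operatorname{imax}$ and no constraints, Carneiro [5] compares levels by case analysis, Géran [6, 7] gives the canonical form, and Blanqui and Vaishnav [4] use it to encode Lean in Dedukti. We know of no earlier study of our two questions in the presence of $\operatorname{imax}$.

We borrow several techniques. Variable elimination and gap arguments come from the work on max-atoms [3] and on loop-checking [1]. The reduction from quantified Boolean formulas is in the spirit of Statman's proof for intuitionistic logic [13]. Hou, Angiuli and Mullanix [8] justify predicative hierarchies indexed by posets by mapping the levels in use into $\mathbb N$, and we adapt this idea.

#### Contribution and outline

In Section 2, we prove that entailment has no sound and complete set of Horn rules on levels with a bounded number of variables per rule (Theorem 12). In Section 3, we give a finite sound and complete set on guarded levels (Theorem 16). So the sublevels that are not levels remove a real obstruction.

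In Section 4, we give a canonical representation modulo $\equiv_C$ (Theorem 23). In Section 5, we prove that deciding $\le_C$ and deciding the existence of a loop are PSPACE-complete (Theorem 30), and that $\mathrm{CC}^\infty_C$ is consistent exactly when there is no loop (Theorem 31). Levels are given as terms in all complexity statements. Three proofs are deferred to the appendix.

## 2 Horn rules on levels

In this section, we show that entailment cannot be axiomatized by finitely many conditional inequalities between levels.

**Definition 6 (Horn rules).** A *rule* has the form $l_1\le r_1,\dots,l_m\le r_m\Rightarrow l\le r$, with $m\ge0$. It is *sound* if its premises entail its conclusion. A set of rules *derives* a constraint from $C$ if that constraint belongs to the closure of $C$ under the substitution instances of the rules. The set is *complete* if it derives $u\le v$ from $C$ whenever $C\models u\le v$.

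### 2.1 Ordinal valuations

Levels can also be evaluated in the set $\Omega$ of ordinals below $\omega+\omega$. This does not change entailment.

**Lemma 7.** Consider finitely many levels of height at most $d$, with $n$ variables in total. For every valuation in $\Omega$, some valuation in $\{0,\dots,n(d+1)\}$ satisfies the same inequalities between these levels.

*Proof.* Let $0=\alpha_0<\dots<\alpha_m$ list $0$ and the values of the variables. Put $a_0=0$. Put $a_{i+1}=a_i+e$ if $\alpha_{i+1}=\alpha_i+e$ with $e\le d$, and $a_{i+1}=a_i+d+1$ otherwise. Replace each $\alpha_i$ by $a_i$.

The two valuations vanish on the same variables, hence on the same levels. So each $\operatorname{imax}$ acts as $0$ under both or as $\max$ under both. Each level then evaluates to the maximum of the same terms $p+j$, where $p$ is a variable or $0$ and $j\le d$. The two valuations order these terms in the same way. ∎

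**Corollary 8.** Sound rules hold in $\Omega$. Entailment is in coNP, and the existence of a solution is in NP.

### 2.2 An algebra that satisfies the small rules

The following entailments will need rules with many variables.

**Example 9.** Let $C_n$ consist of $g_{x_1\cdots x_n}(s(w))\le w$ and of $z\le 1\vee x_i$ for $1\le i\le n$. The first constraint forces some $x_i$ to be $0$. Hence $C_n\models z\le1$.

Let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$, with $s(\infty)=\infty$. Sending the infinite ordinals to $\infty$ is a surjective homomorphism $\kappa:\Omega\to\overline{\mathbb N}$.

**Definition 10.** $K_n$ is the set of tuples $(a_1,\dots,a_n;a_*)\in\Omega^n\times\overline{\mathbb N}$ of one of three kinds:

- *null*: all the coordinates are $0$;
- *small*: all the coordinates are finite and positive;
- *large*: $a_*=\infty$, and at most one of $a_1,\dots,a_n$ is finite.

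The operations and the order are taken coordinatewise. A tuple above a large one is large, so $K_n$ is closed under $s$ and $\max$. It is also closed under $\operatorname{imax}$, because $\operatorname{imax}(a,b)$ is null if $b$ is null, equals $a\vee b$ if $b$ is small, and is always above $b$.

**Proposition 11.** A sound rule holds in $K_n$ if it has no premise or has fewer than $n$ variables.

*Proof.* A sound rule without premises holds in $\Omega$, hence in $\overline{\mathbb N}$, hence in $K_n$.

Now take a sound rule with fewer than $n$ variables, and an assignment $(\sigma_1,\dots,\sigma_n;\sigma_*)$ in $K_n$ that satisfies its premises. Each large value has at most one finite coordinate. So there is an index $i$ at which all the large values of the assignment are infinite. Define a valuation $\tau$ in $\Omega$ by $\tau(x)=\sigma_*(x)$ if this is finite, and $\tau(x)=\sigma_i(x)$ otherwise.

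For each variable $x$, the triple $(\sigma_i(x),\sigma_*(x),\tau(x))$ has one of the forms
$$(0,0,0),\qquad (a,b,b)\ \text{ with } 0<a,b<\omega,\qquad(\alpha,\infty,\alpha)\ \text{ with }\alpha\ge\omega.$$
These triples form a subalgebra, so the values of every level in the variables of the rule also form such a triple. By inspection, an inequality between two such triples that holds in the first two coordinates holds in the third.

Thus $\tau$ satisfies the premises. By Corollary 8, the conclusion holds under $\sigma_1,\dots,\sigma_n$ and $\tau$. It then holds under $\sigma_*=\kappa\circ\tau$. ∎

**Theorem 12.** No set of sound rules on levels with a bounded number of variables per rule is complete. This remains true if all the inequalities $u\le_{\mathcal L}v$ are added as axioms.

*Proof.* Let $n$ exceed the bound. In $K_n$, take $w=(\omega,\dots,\omega;\infty)$ and $z=(1,\dots,1;2)$, and let $x_i$ be $w$ with its $i$-th coordinate replaced by $0$. Give the other variables the null value.

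In each of the first $n$ coordinates, some $x_i$ vanishes, so $g_{x_1\cdots x_n}(s(w))\le\omega$; also $z=1$ there. In the last coordinate, every right-hand side of $C_n$ is $\infty$. So this assignment satisfies $C_n$. By Proposition 11, it satisfies everything derived from $C_n$. It does not satisfy $z\le1$. ∎

## 3 Horn rules on sublevels

To reason under the assumption $x>0$, a level has to use $\operatorname{imax}(t,x)$, which also depends on the size of $x$. The guard $[x]t$ does not. We show that this suffices for a finite axiomatization. In this section, constraints and rules range over guarded levels.

**Definition 13.** The system $\mathsf G$ consists of the following rules, where an equation stands for two inequalities.

- The rules saying that $\le$ is a preorder with least element $0$ and join $\vee$, and that $s$ and both arguments of the guard are monotone.
- The successor axioms $x\le s(x)$ and $s(x\vee y)=s(x)\vee s(y)$.
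- The guard axioms
$$\begin{gathered}
\operatorname{imax}(x,y)=y\vee[y]x,\quad [0]x=0,\quad [s(y)]x=x,\quad [x]x=x,\quad [x]1\le x,\\
[x](y\vee z)=[x]y\vee[x]z,\qquad [x\vee y]z=[x]z\vee[y]z,\\
[[x]y]z=[x][y]z=[y][x]z,\qquad s([x]y)=1\vee[x]s(y).
\end{gathered}$$
- The two rules
$$s(x)\le x\vee s(y)\ \Rightarrow\ x\le y,\tag{Pred}$$
$$[z]x\le y,\quad x\le y\vee[z]w\ \Rightarrow\ x\le y.\tag{Case}$$

All these rules are sound. For (Case), the first premise gives the conclusion if $z>0$, and the second gives it if $z=0$. The axioms turn every guarded level into a maximum of terms $[E](p+k)$, so the guard expresses nothing beyond maxima of sublevels.

### 3.1 The predicative case

**Lemma 14.** Let $H$ be a join-semilattice with least element $0$ and an operation $s$ that satisfies the successor axioms and (Pred). Assume $1\not\le0$ in $H$. If $C$, $u$ and $v$ are predicative and $C\models u\le v$, then every assignment in $H$ that satisfies $C$ satisfies $u\le v$.

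*Proof.* The rule (Pred) gives *cancellation*: $s(x)\le s(y)$ implies $x\le y$. It also gives *absorption*: for $j<k$, the inequality $x+k\le(x+j)\vee y$ implies $x+k\le y$. Indeed, applying $s$ yields $s(x+k)\le(x+k)\vee s(y)$.

Fix the assignment. Add fresh variables $a,b$, assigned to the values of $u,v$, and the constraints $a\le u$ and $v\le b$. The enlarged set entails $a\le b$, and it suffices to prove $a\le b$ in $H$.

We eliminate a variable $x$ as follows. Split the left-hand sides into their terms $p+k$. A constraint $x+k\le(x+m)\vee r$ is trivial if $k\le m$, and is equivalent to $x+k\le r$ otherwise. So, in both $H$ and $\mathbb N$, the constraints containing $x$ can be written as
$$\text{upper bounds }\ x+k\le r\qquad\text{and}\qquad\text{lower bounds }\ l\le(x+m)\vee r',$$
with $x$ absent from $r$, $l$ and $r'$. Replace them by $k\le r$ for each upper bound, and by $l+k\le(r+m)\vee(r'+k)$ for each pair of an upper and a lower bound.

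The new constraints hold in $H$. Each solution of the new set extends to a solution of the old one: take for $x$ the least value of $r-k$, or any large enough number if there is no upper bound.

Eliminate all the variables except $a$ and $b$, which gives a set $D_2\models a\le b$. Eliminate $a$ to get $D_1$, and then $b$ to get $D_0$. A false ground inequality would give $1\le0$ in $H$ by cancellation. So $D_0$ is true in $\mathbb N$, and $D_1$ has a least solution $\beta$.

We have $\beta\le b$ in $H$. Indeed, if $\beta>0$, then $\beta-1$ violates a lower bound $l\le(b+m)\vee r'$ of $D_1$. Its ground terms satisfy $r'<l=\beta+m$, and we apply absorption and cancellation.

Every extension of $b=\beta$ to a solution of $D_2$ has $a\le\beta$. So $D_2$ has an upper bound $a+k\le r$ where $r$ has value at most $\beta+k$ at $b=\beta$. Thus $r$ is a maximum of numerals at most $\beta+k$ and of terms $b+j$ with $j\le k$. In $H$ we obtain $a+k\le r\le b+k$, hence $a\le b$. ∎

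In particular, predicative entailment is axiomatized by the order rules, the successor axioms, (Pred) and $1\le0\Rightarrow x\le y$. The obstruction of Theorem 12 is due to $\operatorname{imax}$.

### 3.2 Splitting on a variable

A *theory* is a relation $\preceq$ on guarded levels that is closed under all the instances of $\mathsf G$. The next proposition is proved in Appendix A.

**Proposition 15.** Let $\preceq$ be a theory and $z$ a variable. Define
$$a\preceq^+b\iff[z]a\preceq b,\qquad a\preceq^0b\iff a\preceq b\vee[z]w\ \text{ for some guarded level }w.$$
Then $\preceq^+$ and $\preceq^0$ are theories whose intersection is $\preceq$. Moreover $1\preceq^+z$ and $z\preceq^00$.

**Theorem 16.** The finite system $\mathsf G$ is sound and complete for entailment between guarded levels.

*Proof.* Suppose that $C\models u\le v$ and that $\mathsf G$ does not derive it. Apply Proposition 15 to each variable of $C,u,v$ in turn. We obtain a theory $\preceq$ with $u\not\preceq v$ that contains $C\cup D$, where $D$ contains one of $x\le0$ and $1\le x$ for each of these variables. We have $1\not\preceq0$, since otherwise $u\preceq[1]u\preceq[0]u\preceq v$.

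For every guarded level $t$ in these variables, there is a predicative $t'$ such that $\mathsf G$ derives $t=t'$ from $D$, together with $t'\le0$ or $1\le t'$. This follows by induction on $t$, because $[a]b=0$ is derivable from $a\le0$, and $[a]b=b$ is derivable from $1\le a$.

Let $C'$ be obtained from $C$ by this replacement. By soundness, $C'\cup D\models u'\le v'$. Lemma 14, applied to the quotient by $\preceq$, gives $u'\preceq v'$. Hence $u\preceq v$, a contradiction. ∎

## 4 A representation modulo constraints

We return to levels without guards and study $\le_C$. We represent a level by a set of sublevels saturated under the constraints.

Fix a set $X$ of $n$ variables that contains those of $C$ and of the levels to be compared. Replacing all other variables by $0$ preserves derivations of $\le_C$, and preserves loops. So we only consider levels over $X$.

### 4.1 Levels as sets of atoms

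**Definition 17 (Heads).** The set $\operatorname{hd}(t)\subseteq X\cup\{1\}$ is defined by
$$\begin{gathered}\operatorname{hd}(0)=\emptyset,\qquad\operatorname{hd}(x)=\{x\},\qquad\operatorname{hd}(s(t))=\{1\},\\ \operatorname{hd}(t\vee u)=\operatorname{hd}(t)\cup\operatorname{hd}(u),\qquad\operatorname{hd}(\operatorname{imax}(t,u))=\operatorname{hd}(u).\end{gathered}$$
For $E\subseteq X$, we put $Ey=E\cup\{y\}$ if $y$ is a variable, and $E1=E$.

A level is above each of its heads, and it is positive exactly when one of them is. Hence
$$\operatorname{imax}(a,t)=_{\mathcal L}t\vee\bigvee_{y\in\operatorname{hd}(t)}\operatorname{imax}(a,y).\tag{1}$$

**Definition 18 (Atoms).** An *atom* is a triple $(E,p,k)$ with $E\subseteq X$, $p\in X\cup\{0\}$ and $k\in\mathbb N$. It denotes $[E](p+k)$. We call $E$ its *world* and $k$ its *height*. For an atom or a set of atoms, $+j$ means adding $j$ to the heights. We define
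$$\begin{gathered}
\operatorname{at}(E,p)=\{(E,p,0)\},\qquad\operatorname{at}(E,s(t))=\operatorname{at}(E,t)+1,\\
\operatorname{at}(E,t\vee u)=\operatorname{at}(E,t)\cup\operatorname{at}(E,u),\\
\operatorname{at}(E,\operatorname{imax}(t,u))=\operatorname{at}(E,u)\cup\bigcup_{y\in\operatorname{hd}(u)}\operatorname{at}(Ey,t).
\end{gathered}$$

Unlike [6], we do not require $x\in E$ in an atom $(E,x,k)$.

**Proposition 19.** For all $E$, $t$ and $k$:

- (a) $[E](t+k)$ is equivalent to the maximum of $\operatorname{at}(E,t)+k$.
- (b) $\operatorname{at}(E,t)=\{(E\cup F,p,j):(F,p,j)\in\operatorname{at}(\emptyset,t)\}$.
- (c) $\operatorname{at}(E,t)$ contains an atom of world $E$, and it contains $(E,y,0)$ for each variable $y\in\operatorname{hd}(t)$.
- (d) If $\operatorname{at}(E,t)$ has an atom of world $F$, there is a chain $E=F_0\subsetneq\dots\subsetneq F_m=F$ with $F_i=F_{i-1}y_i$, such that $\operatorname{at}(E,t)$ contains an atom $(F_{i-1},y_i,k_i)$ for each $i$.

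*Proof.* Each item is an induction on $t$. In the $\operatorname{imax}$ case, (a) uses that $\operatorname{imax}(t,u)+k$ is equivalent to $(u+k)\vee[u](t+k)$. In the same case, (c) supplies the first step of the chain in (d) when $Ey\ne E$. ∎

### 4.2 The closure

**Definition 20.** A set of atoms is *closed* if it is closed under the following rules, for all $E$, $p$, $k$, all $x\in X$ and all constraints $l\le r$ of $C$.

- (T1) $(E,p,k+1)\Rightarrow(E,p,k)$.
- (T2) $(E,x,k)\Rightarrow(E,0,k)$. If $x\in E$, also $(E,x,k)\Rightarrow(E,0,k+1)$.
- (T3) $(E,x,0),\ (E,0,k),\ (Ex,x,k)\Rightarrow(E,x,k)$.
- (C1) $\operatorname{at}(E,r)+k\Rightarrow\alpha+k$, for each $\alpha\in\operatorname{at}(E,l)$ of world $E$.
- (C2) $\operatorname{at}(E,r),\ \{(Ey,p,k):y\in\operatorname{hd}(r)\}\Rightarrow(E,p,k)$, provided that $Ez=E$ for some $z\in\operatorname{hd}(l)$.

We write $\operatorname{cl}(U)$ for the least closed set containing $U$. The *representation* of $t$ is
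$$\operatorname{repr}_C(t)=\operatorname{cl}\Big(\bigcup_{E\subseteq X}\operatorname{at}(E,t)\Big).$$

The rules (T1) to (T3) account for $\le_{\mathcal L}$. The rule (C2) accounts for the use of a constraint in the second argument of $\operatorname{imax}$, and (C1) for its other uses.

A set of atoms is *monotone* if it contains $(F,p,k)$ whenever it contains $(E,p,k)$ and $E\subseteq F$. Adding the same variables to all the worlds of a rule instance gives another instance. So the closure of a monotone set is monotone, and $\operatorname{repr}_C(t)$ is monotone by Proposition 19(b).

The next two propositions are proved in Appendix B.

**Proposition 21.** Let $T$ be closed and monotone. If $u\le_Cv$ and $\operatorname{at}(E,v)\subseteq T$, then $\operatorname{at}(E,u)\subseteq T$.

**Proposition 22.** If $\operatorname{at}(\emptyset,u)\subseteq\operatorname{repr}_C(v)$, then $u\le_Cv$.

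Together they show that the representation is canonical.

**Theorem 23 (Representation).** For all levels $u,v$ over $X$,
$$u\le_Cv\iff\operatorname{at}(\emptyset,u)\subseteq\operatorname{repr}_C(v)\iff\operatorname{repr}_C(u)\subseteq\operatorname{repr}_C(v).$$
In particular, $u\equiv_Cv$ if and only if $\operatorname{repr}_C(u)=\operatorname{repr}_C(v)$.

### 4.3 Computing the closure

By (T1), a closed set $T$ is described by a finite table, its *profile*
$$f(E,p)=\sup\{k:(E,p,k)\in T\}\in\{-1,0,1,\dots,\infty\},$$
where $-1$ means that there is no such atom. The table has $N=2^n(n+1)$ entries.

Let $d\ge1$ bound the heights of the levels in $C$. Each rule is a family of instances indexed by $k$, with two properties.

1. The premise $(E,x,0)$ of (T3) and the premises $\operatorname{at}(E,r)$ of (C2) are *fixed*, and have height at most $d$. The other premises and the conclusion *move* with $k$, and have heights between $k$ and $k+d$.
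2. The world of each premise contains the world of the conclusion.

**Lemma 24.** If the atoms of $U$ have height at most $d$, then the finite entries of the profile of $\operatorname{cl}(U)$ are at most $M=(N+1)d$.

*Proof.* Let $T=\operatorname{cl}(U)$, and suppose that a finite entry exceeds $M$. Then one of the $N$ intervals $(h,h+d]$, for $h=d,2d,\dots,Nd$, contains no entry. For each finite entry above $h+d$, remove its highest atom from $T$. This gives a set $T'$ with $U\subseteq T'\subsetneq T$.

So $T'$ is not closed: some instance, of index $k$, has its premises in $T'$ and a removed atom $\alpha$ as its conclusion. Then $k>h$. Each moving premise therefore belongs to an entry above $h+d$, which is infinite or has lost its highest atom. Hence the instance of index $k+1$ has its premises in $T$. This gives $\alpha+1\in T$, a contradiction. ∎

**Proposition 25.** Given $C$, $u$ and $v$, the relation $u\le_Cv$ is decidable in polynomial space.

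*Proof.* Let $d$ also bound the height of $v$, and let $f$ be the profile of $\operatorname{repr}_C(v)$. The sets $\operatorname{at}(E,t)$ can be enumerated in polynomial space by following their definition depth first. By Theorem 23, it suffices to compute any given row $f(E,\cdot)$.

Start from the initial atoms of world $E$. Repeatedly enumerate the rule instances whose conclusion has world $E$ and height at most $M+1$. Test the premises of world $E$ against the current row, and test the others by a recursive call. Raise an entry when an instance requires it, and replace the value $M+1$ by $\infty$. Stop when nothing changes.

By Lemma 24, the row never exceeds $f(E,\cdot)$. At the end it also satisfies the instances with higher conclusions, since their index can be lowered until the conclusion has height $M+1$. So it equals $f(E,\cdot)$.

Recursive calls concern strictly larger worlds, so the depth is at most $n+1$. Each call stores polynomially many bits. ∎

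## 5 Loops and consistency

We now determine the complexity of loop-checking, and then relate loops to the type theory.

### 5.1 Finding a loop

We have $\operatorname{cl}(U)+1\subseteq\operatorname{cl}(U+1)$ for every $U$. This follows by induction on derivations: the fixed premises remain available because $\operatorname{cl}(U)\subseteq\operatorname{cl}(U+1)$ by (T1). Consequently,
$$U+1\subseteq\operatorname{cl}(U)\ \Longrightarrow\ \operatorname{cl}(U)=W\times\mathbb N\ \text{ for some set $W$ of pairs }(E,p).\tag{2}$$
Call a set $W$ of pairs *stable* if $W\times\{d+1\}\subseteq\operatorname{cl}(W\times\{d\})$.

**Proposition 26.** $C$ has a loop if and only if some stable set contains $(\emptyset,0)$.

*Proof.* Let $t$ be a loop. By Theorem 23 and (2), $\operatorname{repr}_C(t)=W\times\mathbb N$ for some $W$. We have $(\emptyset,0)\in W$ by Proposition 19(c) and (T2). The sets $T_k=\operatorname{cl}(W\times\{k\})$ are contained in $W\times\mathbb N$, with equality for large $k$.

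For $k\ge d$, we claim that $T'=T_k\cup(T_k+1)$ is closed. Its atoms of height at most $d$ lie in $T_k$, and $\alpha+1\in T'$ implies $\alpha\in T_k$. Take an instance of index $i$ with premises in $T'$. If $i=0$, its premises lie in $T_k$, and so does its conclusion. If $i>0$, the instance of index $i-1$ has its premises in $T_k$, so our conclusion lies in $T_k+1$.

Hence $T_{k+1}\subseteq T'$, and $T_{k+1}=W\times\mathbb N$ implies $T_k=W\times\mathbb N$. Descending to $k=d$ shows that $W$ is stable.

Conversely, let $W$ be stable and contain $(\emptyset,0)$. By (2), $\operatorname{cl}(W\times\{d\})=W'\times\mathbb N$ for some $W'\supseteq W$. Call a word $\pi=x_1\cdots x_m$ without repetition *good* if $(\{x_1,\dots,x_{i-1}\},x_i)\in W'$ for all $i$. Call a world good if it is the set $|\pi|$ of letters of a good word. Put
$$t=\bigvee\{g_\pi(p+d):\pi\text{ good},\ (|\pi|,p)\in W'\}.$$
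The atoms of $\operatorname{at}(\emptyset,g_\pi(p+d))$ are $(|\pi|,p,d)$ and the $(\{x_1,\dots,x_{i-1}\},x_i,0)$. So $\operatorname{at}(\emptyset,t)$ consists of atoms of $W'\times\mathbb N$ with good worlds. It includes every atom of $W\times\{d\}$ with a good world.

Suppose that an instance has its premises in $W'\times\mathbb N$ and its conclusion in a good world. Then all its premises have good worlds. For (T3) this follows from the fixed premise, and for (C1) and (C2) from Proposition 19(c) and (d).

By induction on derivations from $W\times\{d\}$, every atom of $W'\times\mathbb N$ with a good world therefore lies in $\operatorname{repr}_C(t)$. This includes $\operatorname{at}(\emptyset,t)+1$, so $t$ is a loop by Theorem 23. ∎

**Proposition 27.** The existence of a loop is decidable in polynomial space.

*Proof.* A union of stable sets is stable, so there is a largest one, $W^*$. The part of a closure in a world $E$ depends only on the initial atoms whose worlds contain $E$. Hence the restriction of $W^*$ to an upward closed family of worlds is stable.

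Let $W^*_{>E}$ be the restriction to the worlds strictly containing $E$. Then the row of $W^*$ at $E$ is the largest $Y\subseteq X\cup\{0\}$ for which $W^*_{>E}\cup(\{E\}\times Y)$ is stable.

We compute this row together with the row at $E$ of the profile of $\operatorname{cl}(W^*\times\{d\})$. For each $Y$, run the saturation of Proposition 25 from $\{E\}\times Y\times\{d\}$, with recursive calls to the present procedure for larger worlds. Keep the largest $Y$ whose entries all end above $d$. The space used is again polynomial. Finally, test whether $(\emptyset,0)\in W^*$. ∎

### 5.2 The lower bound

Let $\Phi=Q_1z_1\cdots Q_ez_e\,(c_1\wedge\dots\wedge c_m)$ be a closed quantified Boolean formula, where the $c_j$ are clauses. Deciding its truth is PSPACE-complete [14]. We take as level variables the literals $z_i,\bar z_i$, the clauses $c_j$, and further variables $q_0,\dots,q_e,y$.

**Definition 28.** The set $C_\Phi$ consists of:

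- $\ell\le1$ for each literal $\ell$, and $\operatorname{imax}(c_j,\ell)\le1$ whenever $\ell$ occurs in $c_j$;
- $q_e\le1\vee c_1\vee\dots\vee c_m$;
- if $Q_i=\forall$, the constraint $q_{i-1}\le1\vee\operatorname{imax}(q_i,z_i)\vee\operatorname{imax}(q_i,\bar z_i)$;
- if $Q_i=\exists$, the constraints $q_{i-1}\le1\vee\operatorname{imax}(q_i,\ell)$ for $\ell\in\{z_i,\bar z_i\}$;
- the two constraints
$$\operatorname{imax}(2,y)\le1,\qquad2\le1\vee\operatorname{imax}(q_0,y).\tag{3}$$

The constraints (3) have no solution: the first forces $y=0$, and the second then reads $2\le1$.

**Proposition 29.** If $\Phi$ is true, then $2\le_{C_\Phi}1$. If $\Phi$ is false, then $C_\Phi$ has no loop.

*Proof.* Write $C$ for $C_\Phi$. We define when a variable *holds* at a world $E$.

- The literals and $y$ hold everywhere.
- A clause holds if $E$ contains one of its literals, and $q_e$ holds if all the clauses do.
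- If $Q_i=\forall$, then $q_{i-1}$ holds if $q_i$ holds at both $Ez_i$ and $E\bar z_i$. If $Q_i=\exists$, one of them suffices.

This depends only on the literals in $E$. The formula $\Phi$ is true exactly when $q_0$ holds at $\emptyset$.

Suppose that $\Phi$ is true. The set $\operatorname{repr}_C(1)$ contains every $(E,0,1)$. By induction along the definition above, (C1) adds $(E,x,0)$ whenever $x$ holds at $E$. So $q_0\le_C1$, and (3) gives $2\le_C1\vee\operatorname{imax}(2,y)\le_C1$.

Suppose that $\Phi$ is false. Call $E$ *live* if $y\notin E$ and $q_0$ fails at $E$. Thus $\emptyset$ is live. For $h\in\mathbb N$, let $T_h$ be the set of atoms $(E,p,k)$ with $k\le f(E,p)$, where the first applicable line defines
$$f(E,p)=\begin{cases}h&\text{if $p$ is a variable that fails at }E,\\ \infty&\text{if $E$ is not live},\\ h+1&\text{if }p\in E,\\ h+2&\text{otherwise.}\end{cases}$$
The set $T_h$ contains all the atoms of height at most $h$. We check that it is closed.

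- (T1) and (T2) are immediate.
- (T3) is trivial if $x\in E$, so let $x\notin E$. If $x$ holds at $E$, then $f(E,x)=f(E,0)$. Otherwise $x$ is not a literal, so it also fails at $Ex$, and $k\le h$.
- In (C2), the conclusion is one of the premises, since every right-hand side has the head $1$.
- Consider (C1) with a conclusion $(E,x,k)$, where $k>h$. The variables in the premises have height $k$, so they hold at their worlds. By the form of the constraints, $x$ then holds at $E$. As $(E,0,k+1)$ is a premise, $f(E,x)\ge f(E,0)-1\ge k$.
- The remaining instances of (C1) come from (3) and conclude $(E,0,k+2)$. We may assume that $E$ is live. The first constraint has no such instance, as $y\notin E$. The second has the premise $(Ey,q_0,k)$, which forces $k\le h$.

Now let $t$ be a loop, of height $h$. Then $\operatorname{repr}_C(t)\subseteq T_h$. But $h+3\le_Ct+(h+3)\le_Ct$, whereas $(\emptyset,0,h+3)\notin T_h$. This contradicts Theorem 23. ∎

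The inequality $2\le_C1$ says that $1$ is a loop. So Proposition 29 reduces the truth of $\Phi$ to both problems, and Propositions 25 and 27 give the following.

**Theorem 30.** For finite sets $C$ of constraints between levels, deciding whether $u\le_Cv$ and deciding whether $C$ has a loop are both PSPACE-complete.

### 5.3 Consistency

The usual consistency argument instantiates the variables with a solution. A set without loops may have none, so we use a map that preserves the operations only up to an inequality.

We rely on Luo's cumulative calculus ECC [10], which is strongly normalizing and has no closed proof of $\bot$. Number its universes $\mathsf U_0=\mathrm{Prop},\mathsf U_1,\dots$. Then $\mathsf U_i:\mathsf U_j$ for $i<j$, and a product from $\mathsf U_i$ to $\mathsf U_j$ lies in $\mathsf U_k$ for every $k\ge\operatorname{imax}(i,j)$.

**Theorem 31.** The following are equivalent: $C$ has no loop; $\mathrm{CC}^\infty_C$ is consistent; $\mathrm{CC}^\infty_C$ is strongly normalizing.

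*Proof.* Suppose that there is no loop. Take a typing derivation, and let $S$ be the finite set of classes of levels in it. Write $<_C$ for the strict part of $\le_C$, and put
$$\rho(t)=\begin{cases}1+\#\{u\in S:u<_Ct\}&\text{if }1\le_Ct,\\0&\text{otherwise.}\end{cases}$$
This map is monotone, and $\rho(0)=0$ because $0$ is not a loop. For $t\in S$ we have $t<_Cs(t)$ and $1\le_Cs(t)$, so $\rho(t)<\rho(s(t))$. Moreover,
$$\operatorname{imax}(\rho(t),\rho(u))\le\rho(\operatorname{imax}(t,u)).$$
This is trivial if $\rho(u)=0$. Otherwise $1\le_Cu$, so $t\le_C\operatorname{imax}(t,1)\le_C\operatorname{imax}(t,u)$. Also $u\le_C\operatorname{imax}(t,u)$, and the inequality follows by monotonicity.

Replacing each $\mathrm{Type}_t$ by $\mathsf U_{\rho(t)}$ thus gives a derivation in ECC. The replacement preserves $\beta$-steps and $\bot$. So $\mathrm{CC}^\infty_C$ is strongly normalizing and consistent.

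Suppose now that $t$ is a loop, and put $\square=\mathrm{Type}_t$. Then $\square:\square$, and $\square$ is closed under products because $\operatorname{imax}(t,t)\equiv_Ct$. For $A:\square$, the type $\wp A=A\to\mathrm{Type}_0$ lies in $\square$ because $\operatorname{imax}(t,1)\equiv_Ct$. So Hurkens's terms [9] are well typed:
$$\begin{gathered}V=\Pi A:\square.\,(\wp\wp A\to A)\to\wp\wp A,\\ \mathsf{in}\,Z=\lambda A\,f\,P.\ Z(\lambda x.\,P(f(x\,A\,f))),\qquad\mathsf{out}\,x=x\,V\,\mathsf{in}.\end{gathered}$$
Here $\mathsf{in}:\wp\wp V\to V$ and $\mathsf{out}:V\to\wp\wp V$, and
$$\mathsf{out}\,(\mathsf{in}\,Z)\,P=_\beta Z(\lambda x.\,P(\mathsf{in}\,(\mathsf{out}\,x))).$$
From these data, Hurkens builds a closed proof of $\bot$, using only implication and quantification over $V$, $\wp V$ and propositions. All these products exist, since $\operatorname{imax}(u,0)\equiv_C0$ for every $u$. No closed normal term has type $\bot$, so by subject reduction this proof has no normal form. ∎

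**Corollary 32.** The two constraints (3) have no solution in $\mathbb N$, yet their type system is consistent and strongly normalizing. Deciding the consistency of $\mathrm{CC}^\infty_C$ is PSPACE-complete, even when $C$ is promised to have no solution.

*Proof.* The constraints (3) belong to every $C_\Phi$. Taking $\Phi$ false shows that they have no loop. The rest follows from Proposition 29 and Theorems 30 and 31. ∎

## 6 Conclusion

The operator $\operatorname{imax}$ changes both readings of level constraints. Over the natural numbers, it destroys the finite Horn axiomatization of entailment, and Géran's sublevels restore it. For the generated order, it separates consistency from the existence of a solution, and it raises loop-checking from polynomial time to PSPACE-complete.

This suggests a design for systems that combine $\operatorname{imax}$ with constraints. Entailment is in coNP, so it is the easier relation unless coNP equals PSPACE. A logical framework that admits sublevels can check derivations of it with the finite system $\mathsf G$.

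Theorem 31 concerns the pure type system only. We have not studied its extension to inductive types, whose elimination rules depend on whether a level is zero.

## A Proofs of Section 3

**Proof of Proposition 15.** The axioms give $[z]a\le[s(z)]a=a$ and $[z][z]a=[[z]z]a=[z]a$. Both relations therefore contain $\preceq$, and hence all the axioms. Their intersection is $\preceq$ by (Case). The axioms $[z]1\le z$ and $[z]z=z$ give $1\preceq^+z$ and $z\preceq^00$. It remains to check the rules with premises.

*The relation $\preceq^+$.* Transitivity follows from $[z][z]a=[z]a$, and the join rule from distributivity. If $[z]a\preceq b$, the three monotonicity rules follow from
$$[z]s(a)\preceq s([z]a)\preceq s(b),\qquad[z][c]a=[c][z]a\preceq[c]b,\qquad[z][a]c=[[z]a]c\preceq[b]c.$$

For (Pred), suppose $[z]s(a)\preceq a\vee s(b)$. Applying $[z]$ gives $[z]s(a)\preceq[z]a\vee s(b)$. Hence
$$s([z]a)=1\vee[z]s(a)\preceq[z]a\vee s(b),$$
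and so $[z]a\preceq b$.

For (Case), suppose $[z][c]a\preceq b$ and $[z]a\preceq b\vee[c]e$. Commute the two guards and apply (Case) to $[z]a$.

*The relation $\preceq^0$.* Two witnesses $w$ can be replaced by their join, so the premises of a rule may be given a common witness. Transitivity and the join rule follow. If $a\preceq b\vee[z]w$, then
$$s(a)\preceq s(b)\vee[z]s(w),\qquad[c]a\preceq[c]b\vee[z][c]w,\qquad[a]c\preceq[b]c\vee[z][w]c,$$
which proves monotonicity.

Put $b'=b\vee[z]w$. The premise of (Pred) gives $s(a)\preceq a\vee s(b')$. The premises of (Case) give $[c]a\preceq b'$ and $a\preceq b'\vee[c]e$. In both cases $a\preceq b'$, that is, $a\preceq^0b$. ∎

## B Proofs of Section 4

In this appendix, (a) to (d) refer to Proposition 19.

**Proof of Proposition 21.** Write $E\Vdash t$ for $\operatorname{at}(E,t)\subseteq T$. By (b), this relation is preserved when $E$ grows. Write $u\sqsubseteq v$ if, for all $E$, $p$ and $k$:

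- (i) $E\Vdash v+k$ implies $E\Vdash u+k$;
- (ii) if $E\Vdash v$ and $(Ey,p,k)\in T$ for all $y\in\operatorname{hd}(v)$, then $(Ez,p,k)\in T$ for all $z\in\operatorname{hd}(u)$.

This is a preorder. It suffices to show that it satisfies the conditions of Definition 4.

*It contains $C$.* Let $l\le r$ be in $C$. An atom of $\operatorname{at}(E,l)$ with world $F$ belongs to $\operatorname{at}(F,l)$ by (b). So (i) follows from (C1) at $F$. Condition (ii) follows from (C2) at $Ez$.

*It contains $\le_{\mathcal L}$.* Let $u\le_{\mathcal L}v$ and $z\in\operatorname{hd}(u)$. Then $v$ is positive under the valuation that is $1$ on $z$ and $0$ elsewhere, or under the zero valuation if $z=1$. So $z$ or $1$ is a head of $v$, which gives (ii).

For (i), we may assume $k=0$, since $u+k\le_{\mathcal L}v+k$. Suppose $E\Vdash v$, and let $(F,p,j)\in\operatorname{at}(E,u)$. By (a), this atom is bounded by the maximum of $\operatorname{at}(E,v)$.

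Evaluate with $1$ on $F$ and $0$ elsewhere. We find $(G,q,i)\in\operatorname{at}(E,v)$ with $G\subseteq F$, such that $i\ge j$, or $q\in F$ and $i+1\ge j$. When $j=0$, such an atom exists by (c). Monotonicity, (T2) and (T1) give $(F,0,j)\in T$. This settles the case $p=0$.

If $p$ is a variable $x$, give $x$ a very large value instead. We find $(G,x,i)\in\operatorname{at}(E,v)$ with $G\subseteq Fx$ and $i\ge j$. If $G\subseteq F$, we are done. Otherwise $x\in G\setminus E$, and (d) gives an atom $(G',x,i')\in\operatorname{at}(E,v)$ with $G'\subseteq G\setminus\{x\}\subseteq F$. Then $T$ contains $(F,x,0)$, $(F,0,j)$ and $(Fx,x,j)$, and (T3) applies.

*The operations are monotone.* Let $u\sqsubseteq v$. The case of $\max$ is immediate. For $s$ and for the first argument of $\operatorname{imax}$, the two sides have the same heads, so (ii) is trivial, and (i) follows from (i) for $u\sqsubseteq v$.

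It remains to show $\operatorname{imax}(w,u)\sqsubseteq\operatorname{imax}(w,v)$. Condition (ii) is inherited. For (i), suppose that $E\Vdash v+k$ and that $Ey\Vdash w+k$ for all $y\in\operatorname{hd}(v)$. Then $E\Vdash u+k$.

Let $(F,p,j)\in\operatorname{at}(E,w+k)$. We have $F\Vdash v$ by (T1) and monotonicity, and $(Fy,p,j)\in T$ for all $y\in\operatorname{hd}(v)$ by (b). So (ii) gives $(Fz,p,j)\in T$ for all $z\in\operatorname{hd}(u)$. By (b), this means $Ez\Vdash w+k$, as required. ∎

**Proof of Proposition 22.** Call a word $\pi$, possibly with repetitions, *open* if $g_\pi(0)\le_Cv$. Let $J_E$ be the set of levels $a$ such that $g_\pi(a)\le_Cv$ for every open word $\pi$ that contains all the variables of $E$.

The set $J_E$ contains $0$, is closed under $\vee$, is downward closed for $\le_C$, and grows with $E$. The empty word is open, and $g_\pi(a)\le_{\mathcal L}g_\pi(0)\vee a$. Hence $J_\emptyset=\{a:a\le_Cv\}$.

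We claim that
$$\operatorname{imax}(a,t)\in J_E\iff t\in J_E\ \text{ and }\ a\in J_{Ey}\text{ for all }y\in\operatorname{hd}(t).\tag{4}$$
By (1), it suffices to treat $t=1$, which is clear, and the case where $t$ is a variable $y$.

From left to right, we use $y\le_{\mathcal L}\operatorname{imax}(a,y)$, and $g_\pi(a)\le_{\mathcal L}g_\pi(\operatorname{imax}(a,y))$ when $\pi$ contains $y$. From right to left, let $\pi$ be open and contain $E$. Then $g_{\pi y}(0)=_{\mathcal L}g_\pi(y)\le_Cv$, so $\pi y$ is open. Hence $g_\pi(\operatorname{imax}(a,y))=g_{\pi y}(a)\le_Cv$. This proves (4).

Put $T=\{(E,p,k):p+k\in J_E\}$. We have $\operatorname{imax}(a,t)+k=_{\mathcal L}(t+k)\vee\operatorname{imax}(a+k,t)$. With (4), an induction on $t$ then gives
$$\operatorname{at}(E,t)+k\subseteq T\iff t+k\in J_E.\tag{5}$$
We check that $T$ is closed.

- (T1) and the first part of (T2) follow from downward closure. The second part holds because $g_\pi(k+1)\le_{\mathcal L}g_\pi(x+k)$ when $\pi$ contains $x$.
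- By (4), the premises of (T3) put $k\vee\operatorname{imax}(x+k,x)$ in $J_E$. This level is equivalent to $x+k$.
- (C1) follows from (5) and $l+k\le_Cr+k$.
- By (4) and (5), the premises of (C2) put $\operatorname{imax}(p+k,r)$ in $J_E$. Hence $\operatorname{imax}(p+k,l)\in J_E$, and (4) gives $p+k\in J_{Ez}=J_E$.

Since $v\in J_E$ for all $E$, we have $\operatorname{repr}_C(v)\subseteq T$. So $\operatorname{at}(\emptyset,u)\subseteq T$, and (5) gives $u\in J_\emptyset$, that is, $u\le_Cv$. ∎
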